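# A Direct Proof of the Product Rule of Subdifferential Calculus with Applications to Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romano's product rule gives the subdifferential of the composition of a nondecreasing convex function $m$ with a convex functional $k$ on a locally convex space. It applies at any point $x$ where $k$ is continuous and not minimal, provided that $m$ is subdifferentiable at $k(x)$. We prove the rule in full generality by writing the multiplier as an infimum of quotients and checking it with one convex combination. No directional derivatives, compactness, conjugates, addition rules, or duality theorems are used. The only result quoted is that $k$ has a subgradient at $x$, and it is needed only when the multiplier is zero.

**Key Words.** Convex analysis, Subdifferentials, Product rule, Multipliers.

**AMS Classification.** Primary 49J52, Secondary 90C25.

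## Introduction

The composition $f=m\circ k$ of a nondecreasing convex function with a convex functional occurs throughout optimization and mechanics. Powers of norms are of this kind, and so are the indicators of sets defined by a convex inequality. The main theorem of Romano's paper [9, Theorem 3.7] is the product rule

$$\partial f(x)=\partial m[k(x)]\,\partial k(x).\tag{1}$$

It holds in a locally convex space when $k$ is continuous at $x$, the point $x$ does not minimize $k$, and $m$ is subdifferentiable at $k(x)$. Both $m$ and $k$ may take the value $+\infty$, and neither has to be lower semicontinuous.

Rules of this type have been established in several ways. Romano works with directional derivatives, as do Hiriart-Urruty and Lemaréchal [5] for finite-valued functions in finite dimensions. Nam, Hoang, and Rector [7] and Mordukhovich *et al.* [6] work with normals to an epigraph, and Burke, Hoheisel, and Nguyen [1] with infimal convolution. Perturbational duality is used by Combari, Laghdir, and Thibault [2], by Zălinescu [13], and recently by Vielma [12]. Most of these works also cover vector-valued inner mappings.

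The difficulty in (1) is to produce, from a subgradient $x^*$ of $f$, a single number $\lambda$ with $\lambda\in\partial m[k(x)]$ and $x^*\in\lambda\,\partial k(x)$. The treatments above obtain this number from a separation or duality theorem, or from a rule of calculus that rests on one.

Here we write $\lambda$ down. It satisfies an inequality in two variables, and fixing either variable gives one of the two required relations. The simplification consists in replacing the general theorem behind each earlier proof by a computation of a few lines. Our contribution is this proof, and no novelty is claimed for the rule or for its classical applications. The origins of the ideas used are given in Section 2.

## 1. Convex Functionals and Subdifferentials

Let $X$ be a real separated locally convex space, with topological dual $X'$ and pairing $\langle\cdot,\cdot\rangle$. For $f\colon X\to\mathbb R\cup\{+\infty\}$, we write $\operatorname{dom}f$ for the set on which $f$ is finite. The **subdifferential** at $x\in\operatorname{dom}f$ is

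$$\partial f(x)=\{x^*\in X'\mid f(y)-f(x)\ge\langle x^*,y-x\rangle,\ \forall y\in X\}.$$

It is enough to test the inequality on $\operatorname{dom}f$. For convex functionals this is the subdifferential used in [9]. The functional is **subdifferentiable** at $x$ if $f(x)$ is finite and $\partial f(x)\neq\varnothing$.

The **product** of $I\subseteq\mathbb R$ and $K\subseteq X'$ is

$$IK=\{\lambda y^*\mid\lambda\in I,\ y^*\in K\}.$$

The **indicator** $\operatorname{ind}_C$ of a set $C$ is $0$ on $C$ and $+\infty$ elsewhere.

We quote one standard fact [3, Chapter I, Proposition 5.2], which is also used in [9].

**Proposition 1.1.** *If a convex functional $k\colon X\to\mathbb R\cup\{+\infty\}$ is finite and continuous at $x$, then $\partial k(x)\ne\varnothing$.*

Any proof of (1) must assume or reprove this fact. Indeed, for $m=0$ on $\mathbb R$ the left side of (1) contains the origin, so (1) forces $\partial k(x)\neq\varnothing$ when $x$ is not a minimum point. At a minimum point we have $0\in\partial k(x)$.

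## 2. Earlier Proofs of the Product Rule

The proofs known to us follow three routes. We describe them only for comparison.

*Directional derivatives.* In [9] the closure of the directional derivative of $f$ is computed by cases, according to the sign of the derivative of $k$ and the finiteness of the right derivative of $m$. The correspondence between support functionals and closed convex sets then gives (1) up to closure. The closure is removed by means of the weak compactness of $\partial k(x)$. Two auxiliary lemmas are needed, one on level sets and one on products of sets.

*Addition in a product space.* Since

$$f(y)=\inf_t\,[m(t)+\operatorname{ind}_{\operatorname{epi}k}(y,t)],$$

a subgradient of $f$ lifts to a subgradient of a sum on $X\times\mathbb R$. One verifies a qualification condition, applies the addition rule, and identifies the normals to the epigraph of $k$. This is the route of [7, Proposition 3.10], for finite-valued $k$ on an Asplund space. See [6, Theorem 7.6] for locally convex spaces, and [1, Section 4] for a finite-dimensional version in terms of conjugates. The final deduction is short because the addition theorem supplies the multiplier.

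*Perturbations.* In the framework of Rockafellar [8], one considers the value function

$$v(u)=\inf_y\,\{m[k(y)+u]-\langle x^*,y\rangle\}.$$

Its convexity and a qualification condition yield a solution of the dual problem with no duality gap. One then computes the conjugate of the perturbation and reads off the subgradients from the equality case of Fenchel's inequality. See [2], [13, Section 2.8], and [12, Theorem 3.1 and Corollary 3.1].

The third route is the closest to ours. The multiplier defined below equals the right derivative of $v$ at zero, although the proof needs neither $v$ nor any of its properties. The device of averaging two points so that opposite excesses cancel is borrowed from the one-dimensional extension step of the Hahn–Banach theorem, which goes back to Helly [4]. Extremal quotients also appear in Simons' sharp bounds for Lagrange multipliers [10].

## 3. A Direct Proof

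### *3.1. The Product-Rule Formula*

We begin with the inequality from which the rule will be read off. It involves no topology.

**Lemma 3.1.** *Let $D$ be a convex subset of a real vector space and let $E\subseteq\mathbb R$ be an interval. Let $\varphi,k\colon D\to\mathbb R$ and $m\colon E\to\mathbb R$ be convex. For pairs $(y,t)\in D\times E$, assume that*

(a) *$\varphi(y)+m(t)\ge0$ whenever $k(y)\le t$;*

(b) *$k(y)<t$ for at least one pair.*

*Then the number*

$$\lambda\overset{\rm def}{=}\inf\left\{\frac{\varphi(y)+m(t)}{t-k(y)}\ \middle|\ (y,t)\in D\times E,\ k(y)<t\right\}\tag{2}$$

*is finite and nonnegative, and*

$$\varphi(y)+m(t)\ge\lambda\,[t-k(y)],\qquad\forall(y,t)\in D\times E.\tag{3}$$

*Proof.* By (a) and (b) we have $0\le\lambda<+\infty$. Inequality (3) holds by (2) if $k(y)<t$, and by (a) if $k(y)=t$.

It remains to consider a pair $(z,s)$ with $\beta=k(z)-s>0$. Take any pair $(y,t)$ with $\alpha=t-k(y)>0$ and set

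$$(w,r)=\frac{\beta\,(y,t)+\alpha\,(z,s)}{\alpha+\beta}\in D\times E.$$

The convexity of $k$ gives $(\alpha+\beta)[k(w)-r]\le-\beta\alpha+\alpha\beta=0$. Hence, by (a) and the convexity of $\varphi$ and $m$,

$$0\le(\alpha+\beta)[\varphi(w)+m(r)]\le\beta\,[\varphi(y)+m(t)]+\alpha\,[\varphi(z)+m(s)].$$

Dividing by $\alpha$ and taking the infimum over $(y,t)$, we get $0\le\beta\lambda+\varphi(z)+m(s)$. This is (3) at $(z,s)$. □

**Theorem 3.2** (The Product Rule). *Let $m\colon\mathbb R\to\mathbb R\cup\{+\infty\}$ be nondecreasing and convex, and put $m(+\infty)=+\infty$. Let $k\colon X\to\mathbb R\cup\{+\infty\}$ be convex and continuous at $x$, and let $f=m\circ k$ be finite at $x$. If $x$ is not a minimum point of $k$, or if $m$ is finite at some $t>k(x)$, then*

$$\partial f(x)=\partial m[k(x)]\,\partial k(x).$$

*Proof.* Let $\lambda\in\partial m[k(x)]$ and $y^*\in\partial k(x)$. Since $m$ is nondecreasing, $\lambda\ge0$. Thus, for $y\in\operatorname{dom}k$,

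$$f(y)-f(x)\ge\lambda\,[k(y)-k(x)]\ge\langle\lambda y^*,y-x\rangle,$$

and so $\lambda y^*\in\partial f(x)$.

Conversely, let $x^*\in\partial f(x)$. We apply Lemma 3.1 with

$$D=\operatorname{dom}k,\qquad E=\operatorname{dom}m,\qquad\varphi(y)=-f(x)-\langle x^*,y-x\rangle.$$

Condition (a) holds because $k(y)\le t$ implies $m(t)\ge f(y)\ge-\varphi(y)$. Condition (b) holds by hypothesis, for a pair of the form $(y,k(x))$ or $(x,t)$. We obtain $\lambda\ge0$ such that

$$m(t)-m[k(x)]-\langle x^*,y-x\rangle\ge\lambda\,[t-k(y)],\qquad\forall(y,t)\in D\times E.\tag{4}$$

Setting $y=x$ gives $\lambda\in\partial m[k(x)]$. Setting $t=k(x)$ gives

$$\lambda\,[k(y)-k(x)]\ge\langle x^*,y-x\rangle,\qquad\forall y\in D.$$

If $\lambda>0$, this says that $x^*/\lambda\in\partial k(x)$. If $\lambda=0$, it says that $x^*$ is nonpositive on $D-x$, which by continuity is a neighborhood of the origin. Then $x^*=0$, and $x^*\in\lambda\,\partial k(x)$ by Proposition 1.1. □

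Theorem 3.2 contains [9, Theorem 3.7]. The subdifferentiability of $m$ at $k(x)$, assumed there, implies that $f(x)$ is finite. Moreover, a monotone function that is finite somewhere and has $m(+\infty)=+\infty$ must be nondecreasing.

The proof also identifies the multiplier: the number (2) is the *largest* $\mu\in\partial m[k(x)]$ such that $x^*\in\mu\,\partial k(x)$. Indeed, for any such $\mu$, the two subgradient inequalities add up to (4) with $\mu$ in place of $\lambda$. Every quotient in (2) is therefore at least $\mu$.

**Examples.** The following cases, with $X=\mathbb R$ and $x=0$, show the role of the hypotheses.

If $k(y)=y^2$ and $m=\operatorname{ind}_{(-\infty,0]}$, then condition (b) fails. Here $\partial f(0)=\mathbb R$, whereas the product is $\{0\}$.

If $k(y)=-\sqrt y$ for $y\ge0$, $k(y)=+\infty$ for $y<0$, and $m(t)=\max\{t,0\}$, then only continuity fails. Here $\partial f(0)=(-\infty,0]$, whereas the product is empty.

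### *3.2. Applications to Convex Optimization*

The product rule enters the optimality conditions of [9] through the normal cone $\mathcal N_C(x)=\partial\operatorname{ind}_C(x)$ to a level set. The proof above gives this cone together with a formula for the multiplier.

**Corollary 3.3** (Normals to a Level Set). *Let $g\colon X\to\mathbb R\cup\{+\infty\}$ be a convex functional that takes a negative value, and let $C=\{y\mid g(y)\le0\}$. If $g$ is continuous at $x$ and $g(x)=0$, then*

$$\mathcal N_C(x)=[0,+\infty)\,\partial g(x).$$

*For $x^*\in\mathcal N_C(x)$, the largest $\lambda\ge0$ with $x^*\in\lambda\,\partial g(x)$ is*

$$\lambda=\inf_{g(y)<0}\frac{\langle x^*,y-x\rangle}{g(y)}.$$

*Proof.* Apply Theorem 3.2 with $k=g$ and $m=\operatorname{ind}_{(-\infty,0]}$, for which $\partial m(0)=[0,+\infty)$. The quotients in (2) are $\langle x^*,x-y\rangle/[t-g(y)]$ with $g(y)<t\le0$. Their numerators are nonnegative, so for each $y$ the least value occurs at $t=0$. □

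Repeated use of Lemma 3.1 gives Slater's classical multiplier theorem [11] for inequality constraints, with no appeal to separation.

**Corollary 3.4** (Kuhn–Tucker Multipliers). *Let $f,g_1,\dots,g_n$ be real convex functions on a convex set $D$, and suppose that some $\bar y\in D$ has $g_i(\bar y)<0$ for all $i$. Let $c\in\mathbb R$ be a lower bound for $f$ on the set where all $g_i\le0$. Then there are $\lambda_1,\dots,\lambda_n\ge0$ such that*

$$f(y)+\sum_{i=1}^n\lambda_ig_i(y)\ge c,\qquad\forall y\in D.$$

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Apply Lemma 3.1 on the convex set

$$D_0=\{y\in D\mid g_i(y)\le0,\ i<n\},$$

with $\varphi=f-c$, $k=g_n$, $E=\{0\}$, and $m=0$. Condition (a) is the hypothesis on $c$, and $(\bar y,0)$ satisfies (b). We get $\lambda_n\ge0$ such that $f+\lambda_ng_n\ge c$ on $D_0$. The induction hypothesis now applies to $f+\lambda_ng_n$ and $g_1,\dots,g_{n-1}$. □

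If $c=f(x_0)$ at a feasible point $x_0$, setting $y=x_0$ gives the complementarity relations $\lambda_ig_i(x_0)=0$.

## 4. Conclusions

Under Romano's hypotheses, the difficult inclusion in the product rule reduces to inequality (4), whose two sections are the subgradient inequalities for $m$ and $\lambda k$. Proving (4) takes one infimum of real numbers and one convex combination. The case of an infinite right derivative of $m$ needs no separate treatment, and no closure has to be removed. The continuity of $k$ and the existence of a subgradient of $k$ are used only when the multiplier vanishes.

The argument exploits the fact that the inner functional is scalar. It does not replace the theories of compositions with values in general ordered spaces developed in [1], [2], and [6].
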